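# Solving Convex Polynomial Programs via Lagrangian Decomposition without Bounds on Solutions or Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider convex programs whose Lagrangian subproblems may be unbounded. For linearly constrained quadratic programs, Knobloch recovered approximately feasible and approximately optimal primal vectors from a dual cutting-plane method. His method needs a multiplier bound and a dual domain with interior points.

We obtain such vectors for every program with finite optimal value whose objective and constraints are convex polynomials with integer coefficients. No regularity condition and no bound on solutions or multipliers is needed. The number of Lagrangian subproblems is polynomial in the dimension, the number of constraints, the degree, the bit length of the coefficients and $\log(1/\varepsilon)$. A second, non-decomposed version runs in polynomial time in the bit model for densely encoded polynomials, and hence for every fixed degree. This holds even if the optimal value is doubly exponential, since the output is written with binary exponents.

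Given a bound on an optimal multiplier, we also recover primal solutions for all convex programs whose dual domain has interior points, and for all programs whose functions have polyhedral slope sets.

**MSC:** 90C25, 90C06, 90C60, 65K05

**Keywords:** decomposition methods, cutting-plane methods, primal recovery, convex polynomials, bit complexity.

## 1 Problem Formulation and Assumptions

We study the program

$$(P)\begin{cases} f(x)\to\inf\\ g(x)\le 0\\ h(x)\le 0\\ x\in\mathbb R^n,\end{cases}$$

with coupling constraints $g=(g_1,\dots,g_m)$, $m\ge1$, and local constraints $h=(h_1,\dots,h_p)$. All functions are finite and convex. The only standing assumption is that the optimal value $f^*$ is finite.

We put $X=\{x:h(x)\le0\}$ and also denote $f,g_1,\dots,g_m,h_1,\dots,h_p$ by $f_0,\dots,f_{m+p}$. For $0<\varepsilon\le1$, an *$\varepsilon$-solution* is a vector $x$ with

$$f(x)\le f^*+\varepsilon,\qquad f_i(x)\le\varepsilon\quad(i\ge1).$$

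The program has *block structure* if $x$ splits into blocks such that each $h_j$ depends on one block, while $f$ and the $g_i$ are sums of functions of single blocks.

## 2 Dual Decomposition Approach

For $\lambda\ge0$ let

$$L(x,\lambda)=f(x)+\langle\lambda,g(x)\rangle,\qquad \varphi(\lambda)=\inf_{x\in X}L(x,\lambda),$$

and let $\operatorname{dom}\varphi$ be the set where $\varphi$ is finite. Under block structure, the subproblem defining $\varphi(\lambda)$ splits into independent parts.

Knobloch [5, Theorem 16] treats convex quadratic $f$ and affine $g,h$. Let $\lambda^*$ be dual optimal and $U=\|\lambda^*\|_\infty+1$. Once his level method on $[0,U]^m$ has stopped, he corrects a convex combination of subproblem solutions by a recession direction and obtains

$$h(x^\varepsilon)\le0,\qquad g_i(x^\varepsilon)\le\varepsilon,\qquad f^*-U\varepsilon m\le f(x^\varepsilon)\le f^*+\varepsilon. \tag{1}$$

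Termination is guaranteed when $\operatorname{dom}\varphi$ has interior points and the cuts are bounded. For other convex programs his oracle needs three further assumptions, and no primal vector is constructed.

Two later lines of work are closest to ours.

- The accuracy certificates of Nemirovski, Onn and Rothblum [7] recover primal solutions from cutting-plane methods. Gladin, Gasnikov and Dvurechensky [2, Proposition 3.1] extend this to nonlinear constraints and inexact subproblems. They assume a multiplier bound and finiteness of $\varphi$ on the whole search region.
- Slot, Steurer and Wiedmer [11, Corollary 1.2] approximately minimize a convex polynomial over a *polyhedron* in polynomial time; the quadratic case is due to [6]. Their proof rests on a singly exponential bound for a minimizer. No such bound exists with convex quadratic constraints (Example 8).

Our main result, Theorem 13, allows arbitrarily many convex polynomial constraints and needs neither $U$ nor a bound on $x$. Its two main tools are a two-sided growth estimate for convex polynomials (Theorem 9) and a contracting iteration that finds the scale of each constraint (Lemma 11). With them, the cost of testing an objective level $c$ depends on $\log\log c$ instead of $\log c$. Before that, Theorem 7 extends (1) to nonpolynomial programs when $U$ is given.

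## 3 Algorithm of the Cutting-Plane Method

We use the classical centre-of-gravity method. Its input is a polytope $\Lambda_0$ of dimension $d$, a tolerance $\delta>0$, and an oracle that answers each point of $\Lambda_0$ with an affine function. Volumes are taken in $\operatorname{aff}\Lambda_0$.

**Algorithm 1.** For $k=1,2,\dots$:

(1.) Let $\lambda^k$ be the centroid of $\Lambda_{k-1}$, and let $\ell_k$ be the oracle's answer.

(2.) Put $v_k=\max_{i\le k}\ell_i(\lambda^i)$ and $\Phi_k=\max_{\Lambda_0}\min_{i\le k}\ell_i$. If $\Phi_k\le v_k+\delta$, **STOP**.

(3.) Put $\Lambda_k=\{\lambda\in\Lambda_{k-1}:\ell_k(\lambda)\ge\ell_k(\lambda^k)\}$.

At the stop, linear programming duality gives convex weights $\gamma_i$ with $\sum\gamma_i\ell_i\le\Phi_k$ on $\Lambda_0$. The following volume argument is standard, compare [7].

**Lemma 2.** *Let $B\subseteq\Lambda_0$ be convex of dimension $d$. Suppose that $\ell_k\ge c$ on $B$ and $\ell_k(\lambda^k)\le c+V$ for all $k$, where $V>0$. Then the number of oracle calls is at most*

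$$1+3\ln\frac{\operatorname{vol}\Lambda_0}{\operatorname{vol}B}+3d\ln(1+V/\delta).$$

*Proof.* If $\ell_k$ is constant on $\Lambda_0$, the method stops. Otherwise the cut through the centroid retains at most the fraction $1-1/e<e^{-1/3}$ of the volume [4].

Put $\alpha=\delta/(V+\delta)$, and let $k$ be the integer part of the stated bound. If the method has not stopped by step $k$, then $\operatorname{vol}\Lambda_k<\alpha^d\operatorname{vol}B$. Let $\hat\lambda$ attain $\Phi_k$. Some point $\lambda\in(1-\alpha)\hat\lambda+\alpha B$ has been cut off, so for some $i\le k$,

$$(1-\alpha)\Phi_k+\alpha c\le\ell_i(\lambda)<v_k.$$

Hence $\Phi_k-v_k<\alpha V/(1-\alpha)=\delta$, a contradiction. ■

## 4 Realization of the Oracle

### 4.1 Determining the Dual Domain

The *slope set* of $f_i$ is $G_i=\{z: f_i-\langle z,\cdot\rangle\text{ is bounded below}\}$. Its support function $\sigma_i$ is the recession function of $f_i$ [9, Theorem 13.3]. In particular,

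$$f_i(x+\kappa)\le f_i(x)+\sigma_i(\kappa). \tag{2}$$

In this subsection we use the following assumption.

**Assumption 3.** *All slope sets are polyhedra.*

It holds for maxima of finitely many affine functions, exponentials of affine functions, log-sum-exp functions, and sums of these.

It also holds for convex polynomials. There $\sigma_i(\kappa)$ is finite exactly when $t\mapsto f_i(t\kappa)$ is affine. These $\kappa$ form a symmetric convex cone, hence a subspace, on which $\sigma_i$ is linear. So the closure of the convex set $G_i$ is an affine subspace, and $G_i$ equals it.

Removing constraints along recession directions is a classical device for convex polynomial systems, see [1, 12]. We apply it to the objective as well.

**Algorithm 4 (Reduction).** Start with an index set $I=J\subseteq\{0,\dots,m+p\}$. In round $l=1,2,\dots$:

(1.) By linear programming, look for $\kappa^l$ with $\sigma_i(\kappa^l)\le0$ for all $i\in I$ and at least one strict inequality. If there is none, **STOP**.

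(2.) Scale $\kappa^l$ so that the negative values are at most $-1$, and delete their indices from $I$.

We call the final set $I$ the *core*. Unless stated otherwise, $J=\{0,\dots,m+p\}$. Define the polyhedral cone

$$\mathcal C=\{\tau\in\mathbb R^I:\ \exists\kappa\ \ \sigma_i(\kappa)\le\tau_i\ (i\in I)\}.$$

Its dual cone $\mathcal C^*$ lies in $\mathbb R^I_+$.

**Lemma 5.**

*(i) For any $x$ and any numbers $c_i$, $i\in J\setminus I$, there is $x'=x+\sum t_l\kappa^l$ with $f_i(x')\le f_i(x)$ on $I$ and $f_i(x')\le c_i$ on $J\setminus I$.*

*(ii) If $I\ne\emptyset$, then $\mathcal C^*$ contains a strictly positive vector. For each such vector $\nu$, the function $\sum_{i\in I}\nu_if_i$ is bounded below.*

*Proof.* (i) Go through the rounds in reverse order. Choose $t_l\ge0$ at least as large as the current value of $f_i-c_i$ for every $i$ deleted in round $l$. By (2), the step $t_l\kappa^l$ establishes these inequalities and increases no function that was present in round $l$.

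(ii) By the stopping rule, $\mathcal C$ does not meet the negative of the unit simplex. Strict separation gives a positive $\nu\in\mathcal C^*$. For such $\nu$ we have $\sum\nu_i\sigma_i\ge0$ everywhere. This is the support function of the polyhedron $\sum\nu_iG_i$. Hence $\sum\nu_iz_i=0$ for some $z_i\in G_i$, which proves the claim. ■

Since $f^*$ is finite, (i) shows that $0\in I$. Extend the vectors of $\mathcal C^*$ by zeros outside $I$, and define the nonempty polyhedron

$$\Pi=\{(\nu_1,\dots,\nu_m):\nu\in\mathcal C^*,\ \nu_0=1\}.$$

**Proposition 6.** *Under Assumption 3, $\operatorname{ri}\Pi\subseteq\operatorname{dom}\varphi\subseteq\Pi$. If $\tau(\lambda)=\tau_0+\sum\tau_i\lambda_i$ is nonnegative on $\Pi$ and $x\in X$, then there is $x'=x+\kappa+\sum t_l\kappa^l\in X$ with*

$$f_i(x')\le f_i(x)+\tau_i\qquad(0\le i\le m). \tag{3}$$

*Proof.* Fix a positive $\nu^\circ\in\mathcal C^*$ with $\nu_0^\circ=1$, and put $\tau_i=0$ for $i>m$. Then $\sum_{i\in I}\nu_i\tau_i\ge0$ for all $\nu\in\mathcal C^*$ with $\nu_0>0$. Adding small multiples of $\nu^\circ$ extends this to all of $\mathcal C^*$. Thus $(\tau_i)_{i\in I}\in\mathcal C$. The corresponding $\kappa$, together with (2) and Lemma 5(i), gives $x'$.

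By (3), $\varphi(\lambda)\le\varphi(\lambda)+\tau(\lambda)$. So every affine function that is nonnegative on $\Pi$ is nonnegative on $\operatorname{dom}\varphi$, and $\operatorname{dom}\varphi\subseteq\Pi$.

Every $\lambda\in\operatorname{ri}\Pi$ is the image of a vector $(1-\alpha)\nu+\alpha\nu^\circ$ with $\nu\in\mathcal C^*$, $\nu_0=1$ and $0<\alpha\le1$. This vector is positive on $I$. Lemma 5(ii) and $h\le0$ on $X$ give $\varphi(\lambda)>-\infty$. ■

### 4.2 Algorithm of the Oracle

Given $\lambda$ and a floor $\omega$, the oracle finds $x\in X$ with

$$L(x,\lambda)\le\max\{\varphi(\lambda),\omega\}+\delta$$

and returns $L(x,\cdot)$. Such an $x$ exists for every convex program. The use of a target value follows the on-demand oracles of [8].

**Theorem 7.** *Let $\varphi(\lambda^*)=f^*$ and $U\ge\|\lambda^*\|_\infty+1$. Suppose that either $\operatorname{dom}\varphi$ has interior points and $\mathcal A=\mathbb R^m$, or Assumption 3 holds and $\mathcal A=\operatorname{aff}\Pi$.*

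*Run Algorithm 1 on $\Lambda_0=[0,U]^m\cap\mathcal A$ with $\delta=\varepsilon/2$ and the floors $\omega=-2^{2^j}$, $j=0,1,\dots$, until a run ends with $v_k>\omega+\delta$. There are at most $c_1$ runs, each with at most $c_2+3m\ln(1/\varepsilon)$ calls, where $c_1,c_2$ do not depend on $\varepsilon$. The last run yields $\lambda$ with $\varphi(\lambda)\ge f^*-\varepsilon$, and $x^\varepsilon\in X$ with*

$$\sum_i\max\{g_i(x^\varepsilon),0\}\le\varepsilon,\qquad f^*-(U-1)\varepsilon\le f(x^\varepsilon)\le f^*+\varepsilon.$$

*Proof.* In both cases $\mathcal A=\operatorname{aff}\operatorname{dom}\varphi$. Take a simplex in $\operatorname{dom}\varphi$ spanning $\mathcal A$, and shrink it towards $\lambda^*$ to a simplex $B\subseteq\Lambda_0$. Let $c$ be the least value of $\varphi$ at a vertex of $B$. Lemma 2 applies with $V=\max\{f^*,0\}+1-c$.

Since $\Phi_k\ge\varphi(\lambda^*)=f^*$, any run with $\omega<f^*-1$ ends with $v_k>\omega+\delta$. In the last run, the iterate $\lambda$ attaining $v_k$ satisfies $\varphi(\lambda)\ge v_k-\delta$. Therefore

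$$f^*\le\Phi_k\le\varphi(\lambda)+\varepsilon\le f^*+\varepsilon.$$

Let $\bar x=\sum\gamma_ix^i$, where the $x^i$ are the oracle's points. Then $L(\bar x,\cdot)\le\Phi_k$ on $\Lambda_0$. Dualizing the equations of $\mathcal A$ gives an affine function $\tau$, vanishing on $\mathcal A$, with $L(\bar x,\cdot)+\tau\le\Phi_k$ on $[0,U]^m$.

In the first case $\tau=0$ and we take $x^\varepsilon=\bar x$. In the second case we obtain $x^\varepsilon$ from $\bar x$ by (3). With $W=\sum_i\max\{g_i(x^\varepsilon),0\}$, maximizing over the box gives $f(x^\varepsilon)+UW\le f^*+\varepsilon$. Also $f^*\le L(x^\varepsilon,\lambda^*)\le f(x^\varepsilon)+(U-1)W$. The assertions follow. ■

## 5 Convex Polynomial Programs

From now on, all $f_i$ are convex polynomials with integer coefficients and degree at most $D$, where $D\ge2$. Let $N$ be the sum of $n+m+p+D$ and the largest bit length of a coefficient. Let $M=\binom{n+D}{D}$ be the number of coefficients in the dense encoding.

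The letters $C,C_0,C_1$ denote numbers $2^{\operatorname{poly}(N)}$, and $C$ may change from line to line. The polynomials are universal, so an algorithm may use these numbers. A rational number or vector is *short* if its bit length is $\operatorname{poly}(N)$.

**Example 8.** This is a variant of Khachiyan's example, see [11]. Minimize $x_n$ subject to

$$3-x_1\le0,\qquad x_i^2+1-x_{i+1}\le0\quad(i<n).$$

Every $\varepsilon$-solution has $x_n\ge2^{2^{n-1}}$. The multiplier of the first constraint equals $\prod_{i<n}2x_i$ at the optimum, so it is doubly exponential too. Algorithm 4 deletes nothing. Bounds involving $\log U$, $\log\|x\|$ or $\log f^*$ are therefore exponential here.

We thus use *floating* numbers $2^ey$, with $y$ rational and the integer $e\ge0$ written in binary. A *floating vector* is a list of terms $2^ey$ with $y\in\mathbb Q^n$, and it represents their sum.

### 5.1 Growth of Convex Polynomials

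In [11, Theorem 1.3], the nonlinear part of a convex polynomial is bounded below by a quadratic. We need matching upper and lower estimates at all large scales. A qualitative analogue near a point is Schulz's normal form [10].

**Theorem 9.** *Let $q$ be a convex polynomial as above with $q(0)=0$ and $\nabla q(0)=0$. In time $\operatorname{poly}(N,M)$ one can find independent linear forms $\xi_1,\dots,\xi_r$ and a polynomial $R$, all with short coefficients, and integers $k_j\in[2,D]$, such that $q=R(\xi_1,\dots,\xi_r)$ and the following hold for all $S\ge1$ and $\vartheta\in[0,1]$.*

*(a) Every monomial $y^\alpha$ of $R$ has $|\alpha|\ge2$ and weight $\sum\alpha_j/k_j\le1$.*

*(b) If $q(x)\le S$, then $|\xi_j(x)|\le S^{1/k_j}$ for all $j$.*

*(c) If $|\xi_j(x)|\le\vartheta S^{1/k_j}$ for all $j$, then $q(x)\le C_0\vartheta^2S$.*

*If $q$ is a sum over blocks, each $\xi_j$ involves one block.*

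*Proof.* We may assume $q\ne0$. Note that $q\ge0$. We use the following fact. If $Q\ge0$ is a convex polynomial with $Q(0)=0$, then its zero set is the subspace $\{x:\partial_xQ\equiv0\}$. Indeed, if $Q(x)=0$, then $Q$ vanishes on $[0,x]$, hence on $\mathbb Rx$. A finite convex function that is bounded on a line is invariant in its direction.

*Step 1: a flag of subspaces.* For $1\le k\le D$ let $V_k=\{x:\deg_tq(tx)\le k\}$. This is a subspace, because

$$0\le q(t(x+y))\le\tfrac12q(2tx)+\tfrac12q(2ty).$$

We have $V_D=\mathbb R^n$, and $V_1$ is the zero set of $q$.

For $k\ge2$, let $q^{[k]}$ be the homogeneous part of degree $k$. On $V_k$ it equals $\lim_{t\to\infty}t^{-k}q(t\,\cdot)$. So it is convex and nonnegative there, with zero set $V_{k-1}$. By the fact above, $V_{k-1}$ is obtained from $V_k$ by solving a rational linear system.

We must show that bit lengths stay bounded along this recursion. Let $d_k$ be the determinant of the lattice $V_k\cap\mathbb Z^n$, and let $r_k=\dim V_k-\dim V_{k-1}$. The orthogonal projection of this lattice onto $V_k\cap V_{k-1}^\perp$ is a lattice of determinant $d_k/d_{k-1}$.

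On its nonzero points $q^{[k]}$ takes positive integer values. These points therefore have Euclidean norm at least $1/H$, where $H\le C$ is the sum of the absolute coefficients of $q$. Minkowski's theorem gives $d_{k-1}\le(H\sqrt n)^{r_k}d_k$. Since $d_D=1$, all $d_k$ are at most $(H\sqrt n)^n$.

The entries of the reduced echelon basis of $V_k$ are quotients of maximal minors of a lattice basis. These minors are integers bounded by $d_k$. Hence the echelon bases are short, and the recursion takes time $\operatorname{poly}(N,M)$.

From these bases select a basis of $\mathbb R^n$ adapted to the flag. Let $\xi_j$ be the coordinates belonging to the vectors outside $V_1$, and let $k_j$ be the first index $k$ for which the vector lies in $V_k$. Then $q=R(\xi)$, and the coefficients of $R$ are short with a short common denominator. If $q$ is a sum over blocks, each $V_k$ is a product, and the construction respects the blocks.

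*Step 2: proof of (a).* By convexity, $0\le R(y)\le\frac1r\sum_jR(ry_je_j)$, and the $j$th term has degree $k_j$. Therefore

$$R_S(y):=S^{-1}R(S^{1/k_1}y_1,\dots,S^{1/k_r}y_r)$$

stays bounded as $S\to\infty$, for every $y$. This excludes monomials of weight above 1. Constant and linear terms are absent by assumption. In particular, the coefficients of $R_S$ are bounded by $C$, uniformly in $S\ge1$.

*Step 3: uniform nondegeneracy.* Let $R^\sharp$ be the part of $R$ of weight 1. Fix $k$, and let $u\ne0$ be supported on $\{j:k_j=k\}$. By Step 1, $\partial_uR^\sharp(u)=kR^\sharp(u)>0$. So the $r_k$ polynomials $\partial_jR^\sharp$ with $k_j=k$ are independent. Choose $r_k$ monomials of weight $1-1/k$ on which their coefficient matrix is nonsingular.

Do this for every $k$. Let $A_S$ be the $r\times r$ matrix of the coefficients of the chosen monomials in $\partial_1R_S,\dots,\partial_rR_S$.

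The polynomial $\partial_jR_S$ has only weights at most $1-1/k_j$, and its part of that weight is $\partial_jR^\sharp$. Thus $A_S$ is block triangular, with nonsingular rational diagonal blocks that do not depend on $S$. It follows that $|\det A_S|\ge1/C$, and Cramer's rule gives $\|A_S^{-1}\|\le C$.

*Step 4: proof of (b) and (c).* Suppose $R_S(u)\le1$. The polynomial $t\mapsto R_S(tu)$ takes values in $[0,1]$ on $[0,1]$. Interpolation gives $R_S(-u)\le C$. For $y\in[0,1]^r$, convexity yields

$$\pm\partial_uR_S(y)\le R_S(\pm u)-R_S(y)+\langle\nabla R_S(y),y\rangle\le C.$$

Interpolation on $\{0,1/D,\dots,1\}^r$ bounds the coefficients of $\partial_uR_S$ by $C$. Hence $\|A_Su\|\le C$, and so $\|u\|\le C$.

Taking $u_j=S^{-1/k_j}\xi_j(x)$ proves (b) up to a factor $C$. Divide the forms by this factor and adjust $R$. Finally (c) follows from (a), since every monomial is at most $\vartheta^2S$ in absolute value. ■

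### 5.2 Determining the Scales

Write

$$P_i(x):=f_i(x)-f_i(0)=\langle a_i,x\rangle+q_i(x),\qquad a_i=\nabla f_i(0),$$

and let $\xi_{ij},k_{ij}$ belong to $q_i$ as in Theorem 9. Then $\sigma_i(\kappa)=\langle a_i,\kappa\rangle$ if $\xi_{ij}(\kappa)=0$ for all $j$, and $\sigma_i(\kappa)=\infty$ otherwise. So Algorithm 4 takes polynomial time and returns short vectors $\kappa^l$.

Let $I\neq\emptyset$ be the core of an index set $J$. In this subsection $i$ ranges over $I$. Given floating numbers $1\le T_i\le2^E$, with $E\ge1$ the least such integer, define

$$K=\{x:P_i(x)\le T_i\ \forall i\},\qquad s_i=\sup_{x\in K}\big(T_i-\langle a_i,x\rangle\big).$$

For a vector $S\in[1,\infty)^I$ put

$$Y(S)=\{x:|\xi_{ij}(x)|\le S_i^{1/k_{ij}}\ \forall i,j\}.$$

**Lemma 10.**

*(i) We have $T_i\le s_i\le C2^E$ and $K\subseteq Y(s)$. Moreover $|\langle a_i,x\rangle|\le s_i$ on $K$.*

*(ii) There is $y\in K$ with the following property. Let $s\le S\le\Gamma s$ and*

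$$\vartheta=\frac1{2N\Gamma(4C_0+2)},\qquad \hat P_i(w)=\langle a_i,w\rangle+4C_0\vartheta^2S_i.$$

*Then $P_i\le\hat P_i$ on $2\vartheta Y(S)$. For $z\in Y(S)$, the point $w=\vartheta y+\vartheta^2z$ lies in $2\vartheta Y(S)$ and satisfies*

$$\hat P_i(w)\le T_i+\vartheta^2\big(\langle a_i,z\rangle-2S_i\big). \tag{4}$$

*(iii) In the situation of (ii), if $z\in Y(S)$ and $\langle a_i,z\rangle\le2S_i$ for all $i$, then $\langle a_i,z\rangle\ge-s_i/\vartheta^2$ for all $i$.*

*Proof.* (i) For a positive $\nu\in\mathcal C^*$, the form $\sum\nu_ia_i$ vanishes on the common kernel of the $\xi_{ij}$. So the linear system

$$\sum\nu_ia_i=\sum\mu_{ij}\xi_{ij},\qquad\nu_i\ge1,$$

is solvable and has a short solution.

Let $x\in K$ and $Q=1+\sum q_i(x)$. Theorem 9(b) gives $|\xi_{ij}(x)|\le\sqrt Q$. Hence

$$Q-1\le\sum\nu_i\big(T_i-\langle a_i,x\rangle\big)\le C2^E+C\sqrt Q.$$

Thus $Q\le C2^E$, and the middle sum is at most $C2^E$. Its terms are nonnegative, so $s_i\le C2^E$. The remaining claims follow from $0\in K$ and from $0\le q_i(x)\le T_i-\langle a_i,x\rangle\le s_i$ on $K$.

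(ii) For each $i$ choose a point of $K$ at which $T_i-\langle a_i,\cdot\rangle\ge s_i/2$. Their average $y$ satisfies $T_i-\langle a_i,y\rangle\ge s_i/(2N)$ for all $i$. Therefore

$$\vartheta\langle a_i,y\rangle\le T_i-\frac{\vartheta S_i}{2N\Gamma}=T_i-(4C_0+2)\vartheta^2S_i,$$

which gives (4). The other claims follow from Theorem 9(c) and $y\in Y(S)$.

(iii) By (4), $w\in K$. Since $\vartheta\langle a_i,y\rangle\le T_i$, we get $s_i\ge T_i-\langle a_i,w\rangle\ge-\vartheta^2\langle a_i,z\rangle$. ■

**Lemma 11.** *Given the forms $\xi_{ij}$ and the degrees $k_{ij}$, one can compute powers of two $S_i$ with $s_i\le S_i\le Cs_i$. The time is polynomial in $N$ and the encoding length of the floating numbers $T_i$.*

*Proof.* Consider the linear programs

$$\Psi_i(S)=\sup\{T_i-\langle a_i,x\rangle:\ x\in Y(S),\ \langle a_l,x\rangle\le T_l\ (l\in I)\}.$$

Lemma 10(iii) with $\Gamma=1$ gives $\Psi(s)\le Cs$.

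Let $s\le S\le\gamma^2s$ with $\gamma\ge1$. The feasible set for $S$ contains $K$. If $x$ is feasible for $S$, then $x/\gamma$ is feasible for $s$, because $k_{ij}\ge2$ and $T_l>0$. Consequently

$$s\le\Psi(S)\le\gamma\Psi(s)\le C\gamma s. \tag{5}$$

Next, $\Psi_i(S)$ can be estimated within a factor $C$ from exponents alone. Round all right-hand sides up to powers of two. This changes $\Psi_i(S)-T_i$ by a factor of at most 2 and turns it into

$$\max\{-\langle a_i,x\rangle:Ax\le\beta\}=\min\{\langle\beta,\mu\rangle:A^\top\mu=-a_i,\ \mu\ge0\}.$$

The matrix $A$ is short. So the nonzero coordinates of all vertices on the right lie in $[1/C,C]$.

Let $\beta^*\ge0$ be the least threshold for which $-a_i$ lies in the cone of the rows with $\beta_l\le\beta^*$. The optimal value then lies in $[\beta^*/C,C\beta^*]$. We find $\beta^*$ by sorting exponents and solving linear programs with short data. This gives powers of two $S_i'$ with $\Psi(S)\le S'\le C\Psi(S)$.

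Put $\chi(S)=\max_i\log_2(S_i/s_i)$. By (5), $S'\ge s$ and

$$\chi(S')\le\tfrac12\chi(S)+\log_2C.$$

Start with $S_i=C2^E$, as Lemma 10(i) permits. After $\lceil\log_2E\rceil$ updates we have $\chi\le1+3\log_2C$. Throughout, the exponents are at most $2E+\operatorname{poly}(N)$, so they have polynomial bit length. ■

### 5.3 Testing a Level

Let $b_i\ge-C$, $i\in J$, be floating numbers, and let $\theta\in(0,1)$ be a power of $1/2$. Put

$$T_i=\max\{b_i,1\},\qquad b_i^\theta=(1-\theta)b_i+\theta T_i.$$

A *test* either returns $x$ with $P_i(x)\le b_i^\theta$ for all $i\in J$, or fails. It may fail only if the system $P_i\le b_i$, $i\in J$, has no solution.

A *Lagrangian subproblem* will now mean the approximate minimization of a nonnegative combination of $f,g_1,\dots,g_m$. Its feasible set is given by some of the local constraints, with shifted right-hand sides, and by additional linear inequalities. Under block structure each of these inequalities involves one block, so the subproblem splits. The solver reports if the feasible set is empty.

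**Proposition 12.**

*(a) If $0\in I$, a test can be performed with $O(m(\operatorname{poly}(N)+\log(1/\theta)))$ Lagrangian subproblems. Apart from Theorem 9, the remaining work consists of function evaluations, linear programs, and centroids of polytopes of dimension at most $m$.*

*(b) A test can be performed in time polynomial in $N$, $M$, $\log(1/\theta)$ and the encoding length of $b$. It returns a floating vector $x$. If all $b_i\le C$, then $\|x\|\le2^{2^{\operatorname{poly}(N)}}$.*

*Proof.* By Lemma 5(i) it suffices to satisfy the core inequalities. If $I=\emptyset$, we start the restoration at $0$. Otherwise take $S$ from Lemma 11 and $\vartheta\ge1/C$ from Lemma 10, and put $\delta=\theta\vartheta^2$.

(a) Let $I'=I\cap\{0,\dots,m\}$, and let $\Omega$ be the unit simplex in $\mathbb R^{I'}$. Define

$$Z=\{x\in Y(S):|\langle a_i,x\rangle|\le S_i\ (i\in I\setminus I')\},$$

$$X'=\{x\in Z:P_i(x)\le b_i\ (i\in I\setminus I')\}.$$

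The polyhedron $Z$ is symmetric, contains $K$ and respects the blocks. For $\nu\in\Omega$ put

$$\ell_x(\nu)=\sum_{i\in I'}\nu_i\frac{P_i(x)-b_i}{S_i},\qquad \|\nu\|_Z=\sup_{z\in Z}\sum_{i\in I'}\nu_i\frac{\langle a_i,z\rangle}{S_i}\in[0,\infty].$$

By Theorem 9(c), $|\ell_x(\nu)|\le C+\|\nu\|_Z$ for $x\in Z$.

By Lemma 10(iii), no $z\in Z$ has $\langle a_i,z\rangle\le-2\vartheta^{-2}S_i$ for all $i\in I'$. Linear programming duality and the symmetry of $Z$ give $\nu^\circ\in\Omega$ with $\|\nu^\circ\|_Z\le2\vartheta^{-2}$. Let $C_1$ bound both $\|\nu^\circ\|_Z$ and $|\ell_x(\nu^\circ)|$ for $x\in Z$. Put

$$\rho=2(C_1+1)/\delta,\qquad\Lambda_0=\{\nu\in\Omega:\|\nu\|_Z\le\rho\}.$$

This is a nonempty polytope.

Run Algorithm 1 on $\Lambda_0$ with tolerance $\delta/2$. At $\nu$, the oracle minimizes $\ell_x(\nu)$ over $x\in X'$ within $\delta/2$ and returns $\ell_x$. Lemma 2, with $B=\Lambda_0$ and $V=2(C+\rho)$, gives the stated number of calls.

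If $X'$ is empty or the final $v_k$ exceeds $\delta/2$, the test fails. This is correct, since a solution $x$ of the system lies in $X'$ and has $\ell_x\le0$. Otherwise the combination $\bar x=\sum\gamma_kx^k\in X'$ satisfies $\ell_{\bar x}\le\delta$ on $\Lambda_0$.

Now let $\nu\in\Omega$ with $\rho<\|\nu\|_Z<\infty$, and put $\alpha=\rho/(2\|\nu\|_Z)$. Then $(1-\alpha)\nu^\circ+\alpha\nu\in\Lambda_0$. Hence $\alpha\ell_{\bar x}(\nu)\le C_1+1$, that is, $\ell_{\bar x}(\nu)\le\delta\|\nu\|_Z$. We conclude that

$$(1-\theta)\ell_{\bar x}(\nu)\le\delta+\delta\|\nu\|_Z\qquad\text{for all }\nu\in\Omega.$$

By linear programming duality there is $z\in Z$ with

$$(1-\theta)\big(P_i(\bar x)-b_i\big)+\delta\big(\langle a_i,z\rangle-2S_i\big)\le0$$

for all $i\in I'$. For $i\in I\setminus I'$ this holds by the definitions of $X'$ and $Z$. By (4), the linear system

$$w\in2\vartheta Y(S),\qquad(1-\theta)P_i(\bar x)+\theta\hat P_i(w)\le b_i^\theta\quad(i\in I)$$

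is therefore solvable. For any solution $w$, the point $(1-\theta)\bar x+\theta w$ satisfies the core inequalities.

(b) For $i\in I$, list the form $a_i$ with the bound $S_i$, and each $\xi_{ij}$ with the bound $2^{\lceil(\log_2S_i)/k_{ij}\rceil}$. These bound the absolute values of the forms on $K$.

Go through the list in order of nondecreasing bounds, and keep each form that is independent of those already kept. Call the kept forms $\pi_1,\dots,\pi_r$ and their bounds $\beta_1,\dots,\beta_r$. Choose short vectors $v^l$ biorthogonal to the $\pi_l$, and put

$$x(u)=\sum_l\beta_lu_lv^l,\qquad F(u)=\max_{i\in I}\frac{P_i(x(u))-b_i^\theta}{S_i}.$$

The function $F$ is convex. The core functions depend only on the $\pi_l$. So their values at any point of $K$ are also taken at some $x(u)$ with $u\in[-1,1]^r$.

By the order of selection, a listed form $\pi$ with bound $\beta$ equals $\sum c_l\pi_l$, where the $c_l$ are short and $\beta_l\le\beta$ whenever $c_l\ne0$. Thus the normalized form

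$$\pi(x(u))/\beta=\sum c_l(\beta_l/\beta)u_l$$

has coefficients bounded by $C$.

By Theorem 9(a), $P_i/S_i$ is a polynomial in the normalized forms, with at most $M+1$ terms. Each coefficient is a short number times a power of two with exponent at most $D$. Also $|b_i^\theta|/S_i\le C$. Hence $F(u)$ can be approximated in time polynomial in the data, the length of $u$ and the number of required digits. Powers of two that are too small to matter are replaced by zero.

We use the following consequence of [3, Theorem 4.3.13], applied to the cube $[-2,2]^r$. If a convex function on $\mathbb R^r$ is given by such an approximation oracle, one can find in oracle-polynomial time a rational $u\in[-3,3]^r$ with

$$F(u)\le\min_{[-1,1]^r}F+\delta/2.$$

Evaluate $F(u)$ within $\delta/2$, and accept $x(u)$ if the result is at most $-\delta/2$. An accepted point satisfies the core inequalities.

Suppose that $x^*$ solves the system. By (4) with $z=0$, the point $(1-\theta)x^*+\theta\vartheta y$ lies in $K$ and has $P_i\le b_i^\theta-2\delta S_i$ on $I$. So the minimum above is at most $-2\delta$, and $x(u)$ is accepted.

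It remains to carry out Lemma 5(i). If the current vector has norm at most $2^e$, $e\ge0$, the step length $t_l=C2^{De}$ suffices, and the new norm is at most $C2^{De}$. There are at most $N$ steps, so all exponents have polynomial bit length. If all $b_i\le C$, the initial norm is at most $C$, which gives the last claim. ■

### 5.4 Obtaining Primal Solutions

**Theorem 13.** *Let $f$, $g_i$, $h_j$ be convex polynomials with integer coefficients, and let $f^*$ be finite. An $\varepsilon$-solution $x^\varepsilon$ that satisfies every affine local constraint exactly can be obtained in each of the following ways:*

*(a) in real arithmetic, from $O\big(m(\operatorname{poly}(N)+\log(1/\varepsilon))^2\big)$ Lagrangian subproblems and the auxiliary work of Proposition 12(a);*

*(b) as a floating vector, by a deterministic algorithm with $\operatorname{poly}(N,M,\log(1/\varepsilon))$ bit operations.*

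*If a rational point of $X$ that strictly satisfies the nonaffine $h_j$ is supplied, and its length is included in $N$, then $h(x^\varepsilon)\le0$. Whenever $h(x^\varepsilon)\le0$ and $\varphi(\lambda^*)=f^*$ for some $\lambda^*\ge0$, all of (1) holds with $U=\|\lambda^*\|_\infty+1$. The algorithms do not use $U$.*

*Proof. Normalization.* Consider the polyhedron defined by the affine $h_j$. Restrict the problem to its affine hull, and move the origin to a short relative interior point. If a point of $X$ is supplied, choose the origin within distance $1/C$ of it, so that the nonaffine $h_j$ stay negative.

Delete the constraints that now vanish identically, clear denominators by positive integer factors, and subtract $f(0)$ from $f$. These operations respect the blocks, do not increase $M$, and increase $N$ only polynomially. An $\varepsilon$-solution of the new problem is one of the old.

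For $i\ge1$ put $b_i=-f_i(0)$ and $T_i=\max\{b_i,1\}$. Every constraint that has to hold exactly now has $b_i\ge1$, hence $T_i=b_i$.

Since $f^*$ is finite, $0\in I$. Lemma 10(i) with $T_0=1$ shows that $f\ge-C$ on $\{x:P_i(x)\le T_i,\ i\ge1\}$. Choose an integer $\Delta$ with $1\le\Delta\le C$ such that $f\ge1-\Delta$ on this set and $T_i-b_i\le\Delta$ for all $i\ge1$. Let $\theta$ be the largest power of $1/2$ not exceeding $\varepsilon/(2\Delta)$, and put

$$v=\inf\{f(x):P_i(x)\le b_i^\theta\ (i\ge1)\}.$$

If $x$ is feasible for (P), then both $x$ and $(1-\theta)x$ are admissible here. Since $f(0)=0$,

$$1-\Delta\le v\le\min\{f^*,(1-\theta)f^*\}. \tag{6}$$

*Testing.* For $c\ge1-\Delta$, the *test at $c$* is the test of Section 5.3 with right-hand sides $c$ for $i=0$ and $b_i^\theta$ for $i\ge1$. Failure implies $c\le v$. Success gives a vector with

$$f(x)\le c+\theta\Delta,\qquad f_i(x)\le2\theta(T_i-b_i)\le\varepsilon\quad(i\ge1). \tag{7}$$

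In particular, the constraints with $T_i=b_i$ hold exactly.

Apply Proposition 12(b) to the solvable system $P_i\le b_i$, $i\ge1$. It shows that some vector of norm at most $2^{2^{\operatorname{poly}(N)}}$ is admissible in the definition of $v$. So the test at $2^E$ succeeds for an integer $E=2^{\operatorname{poly}(N)}$ known in advance.

*Bisection.* Form the ordered grid consisting of the multiples of $\theta$ in $[1-\Delta,1]$ and the numbers

$$2^e(1+j\theta),\qquad 0\le e<E,\quad1\le j\le1/\theta.$$

It has $(\Delta+E)/\theta+1$ points. Each is a floating number of polynomial length and can be computed from its position. The first point is at most $v$, and the test at the last point succeeds.

Bisection on positions uses $O(\operatorname{poly}(N)+\log(1/\varepsilon))$ tests. It finds neighbours $c<c'$ such that $c\le v$ and the test at $c'$ succeeds. Monotonicity of the test results is not needed for this. Let $x^\varepsilon$ be the vector returned at $c'$.

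If $c<1$, then $c'=c+\theta\le f^*+\theta$. If $c\ge1$, then $f^*>0$, and (6) gives

$$c'\le(1+\theta)c\le(1-\theta^2)f^*\le f^*.$$

In both cases (7) yields $f(x^\varepsilon)\le f^*+\theta+\theta\Delta\le f^*+\varepsilon$. The two complexity bounds follow from Proposition 12.

Finally, return to the original problem. If $x^\varepsilon\in X$ and $\varphi(\lambda^*)=f^*$, then

$$f^*\le L(x^\varepsilon,\lambda^*)\le f(x^\varepsilon)+\varepsilon\|\lambda^*\|_1,$$

which gives the lower bound in (1). ■

**Remarks**

- For fixed $D$, the number $M$ is polynomial in $n$. In particular, (b) gives $\varepsilon$-solutions of all convex quadratically constrained quadratic programs with rational data and finite value in polynomial time. In (b) all affine constraints may be counted as local, so all of them hold exactly.
- Example 8 shows that ordinary binary output is impossible in polynomial time. As in (1), the value $f(x^\varepsilon)$ may lie below $f^*$. We do not claim to compute $f^*$ within $\varepsilon$.
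- The count in (a) does not depend on the number of monomials. The time bound in (b) does, through $M$. For sparsely encoded polynomials of unbounded degree, which [11] allows under affine constraints, (b) is not a polynomial bound.
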